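# Smoothed Conditional Gradients: polynomial iteration bounds over Gaussian-perturbed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothed analysis of conditional gradient algorithms over the convex hull of $m$ points in the unit ball of $\mathbb R^d$, each perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. The known linear rates depend on the pyramidal width, which can be exponentially small in this model. We show that the algorithms are nevertheless fast. Let the objective be smooth and strongly convex, with condition number $\kappa$ and unconstrained minimizer at the origin. Then blended conditional gradients and the Away-step Frank–Wolfe algorithm reach normalized accuracy $\varepsilon$ in an *expected* number of iterations polynomial in $d$, $\log m$, $1/\sigma$, $\kappa$ and $\log(1/\varepsilon)$. Wolfe's minimum-norm-point algorithm with greedy insertion terminates after $\tilde O(d^3/\sigma^2+d^4)$ iterations in expectation. If a random linear term is also added to the objective, a polynomial linear rate holds with high probability without strong convexity. Noise in the objective alone does not suffice for the Away-step algorithm.

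## 1 Introduction

Conditional gradient (Frank–Wolfe) algorithms minimize a smooth convex function over a polytope $P$ by means of linear optimization over $P$. Several variants that maintain an active set of vertices converge linearly on strongly convex functions. They include the Away-step Frank–Wolfe algorithm (AFW) [10, 13], blended conditional gradients (BCG) [3], and Wolfe's minimum-norm-point algorithm [19]. Their rates are governed by the *pyramidal width* of $P$, which can be exponentially small in the dimension. The guarantees therefore do not explain the speed observed in practice.

For the simplex method, a similar discrepancy was explained by smoothed analysis [18], which bounds the running time after a small random perturbation of an arbitrary input. Rademacher and Shu [16] brought this program to conditional gradients and found an obstacle. Perturbing the points that generate $P$ repairs the pyramidal width of a simplex, but for general polytopes the width stays exponentially small. Whether the linear rate of away-step methods is polynomial in this model is recorded as open in [20].

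In this work we show that it is, with no change to the algorithms. The iteration bounds hold in expectation and depend only polylogarithmically on the number of points.

The pyramidal width is a minimum over exponentially many configurations of vertices, some of which are nearly degenerate by chance. For a fixed objective, one face suffices to control the rate. It is the optimal face if the unconstrained minimizer lies outside $P$, and the facet nearest to that minimizer otherwise. We compare the probability that a given set of points spans such a face in a nearly degenerate way with the probability that it spans an optimal face at all. The latter probabilities sum to at most one, so summing over exponentially many sets costs nothing.

### Related work

Global linear rates in terms of the pyramidal width are due to [13]. Peña and Rodríguez [15] characterized the width as a facial distance and localized it. Rates in terms of the optimal face under strict complementarity appear in [10, 9]. Our two deterministic lemmas are in this spirit. They must be sharp in each parameter, since a weaker dependence would not give a polynomial expectation. Cutting-plane methods attain logarithmic linear-oracle complexity in the worst case [11], but they are different algorithms with heavier iterations.

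For Wolfe's algorithm, Chakrabarty, Jain and Kothari [4] proved a sublinear rate, and we reuse their idea of measuring progress by the displacement of the iterate. De Loera, Haddock and Rademacher [6] proved an exponential lower bound for the minimum-norm insertion rule. We know of no earlier polynomial smoothed bound on general polytopes for any rule.

Our probabilistic tools descend from the analysis of the shadow simplex method. Conditioning on an affine hull and translating a simplex are used in [18, 5], and the distance from a facet to the remaining points is used in [12]. Related smoothed bounds are known for the perceptron [2], condition numbers of linear programs [8], and the Lasso path [14].

### Contribution

In the positive results, every generating point is perturbed independently, and the objective does not depend on that noise.

**Linear rates.** For an $\alpha$-strongly convex objective minimized at the origin, the geometric strong convexity constant is below $\alpha t$ with probability at most $t\cdot\operatorname{poly}(d,1/\sigma,\log(m/t))$ (Theorem 3.1). The exponent of $t$ is best possible. For smooth objectives this gives polynomial expected iteration counts for BCG and AFW (Corollary 3.2).

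**Wolfe's algorithm.** With greedy or approximately greedy insertion, Wolfe's algorithm finds the exact optimum in expected polynomially many cycles (Theorem 4.2). This holds for every smooth, strongly convex objective minimized at the origin, and also for the Fully-corrective Frank–Wolfe algorithm.

**Noise in the objective.** An additional Gaussian linear term replaces strong convexity, with high probability (Theorem 5.2). It cannot replace the noise in the points (Proposition 5.3).

### Outline

Section 2 introduces the model and two Gaussian estimates, which are proved in the appendix. Section 3 treats BCG and AFW, Section 4 treats Wolfe's algorithm, and Section 5 treats perturbations of the objective.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\log_+=\max\{\log,0\}$. Logarithms are natural, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms of $m$ and $1/\sigma$. Let $P=\operatorname{conv}\{v_1,\dots,v_m\}\subset\mathbb R^d$. For $B\subseteq[m]$, put $v_B=(v_i)_{i\in B}$ and let $A_B$ be its affine hull.

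The objective $f\colon\mathbb R^d\to\mathbb R$ is convex and differentiable, and $f^*=\min_Pf$. It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. If it is also $\alpha$-strongly convex, we put $\kappa=L/\alpha$.

For $S\subseteq[m]$ and $x\in\operatorname{conv}v_S$, let
$$\operatorname{gap}(S,x)=\max_{i\in S,\,j\in[m]}\langle\nabla f(x),v_i-v_j\rangle .$$
The *geometric strong convexity* of $f$ on $P$ is
$$\mu=\inf\left\{\frac{\operatorname{gap}(S,x)^2}{2(f(x)-f^*)}:\ S\subseteq[m],\ x\in\operatorname{conv}v_S,\ f(x)>f^*\right\}.\tag{1}$$
The pyramidal width enters the analyses of BCG and AFW only as a means of bounding such ratios from below.

**Fact 2.1** ([3, 13]). *Let $f$ be convex and $L$-smooth, and let $P$ have diameter $D$. Let $G_0=\max_{v\in P}\langle\nabla f(x_0),x_0-v\rangle$ at the start vertex $x_0$. BCG, with any simplex descent oracle and weak-separation accuracy $K\ge1$, reaches $f(x)-f^*\le\varepsilon$ within*
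$$O\left(\Big(1+\log_+\frac{G_0}{\varepsilon}\Big)\Big(K+\frac{K^2dLD^2}{\max\{\mu,\varepsilon\}}\Big)\right)$$
*iterations. AFW with line search obeys the same bound with $K=1$ and without the factor $d$.*

*Proof.* We collect estimates from the proofs of [3, Theorem 3.1] and [13, Theorem 1], which use strong convexity only through (1).

BCG runs in epochs, whose gap estimate $\Phi$ starts at $G_0/2$ and is halved from one epoch to the next. An epoch begins with $f(x)-f^*\le\min\{2\Phi,8\Phi^2/\mu\}$. Each Frank–Wolfe or descent step gains at least $\min\{\Phi/(2K),\Phi^2/(2K^2dLD^2)\}$. Drop steps do not increase $f$, and in total they are no more numerous than Frank–Wolfe steps. Summing over the epochs with $2\Phi>\varepsilon$ gives the bound.

In AFW at most half of the steps are drop steps. Writing $h=f(x)-f^*$, every other step gains at least $\min\{h/2,\operatorname{gap}(S,x)^2/(8LD^2)\}$. Convexity gives $\operatorname{gap}(S,x)\ge h$, so $\operatorname{gap}(S,x)^2\ge h\max\{\mu,\varepsilon\}$ while $h>\varepsilon$. ∎

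### 2.1 The smoothed model

Let $d\ge2$, $m\ge3$ and $0<\sigma\le1$. An adversary chooses $f$ and centers $\bar v_i$ with $\|\bar v_i\|\le1$. The input points are
$$v_i=\bar v_i+\sigma z_i,$$
where the $z_i$ are independent standard Gaussian vectors. Almost surely, any $d+1$ or fewer of the points $0,v_1,\dots,v_m$ are affinely independent. We ignore null sets throughout.

For a parameter $\tau\in(0,1]$, define
$$\ell=\log\frac m\tau,\qquad \eta=\frac{\sigma}{22\,d\,\ell^{3/2}},\qquad R=1+2\sigma\sqrt{d\ell},\qquad \Gamma=\frac R\eta .\tag{2}$$
Then $\ell>1$ and $\Gamma\ge1/\eta\ge22d\ell/\sigma$. Let $R_*=\max_i\|v_i\|$. The concentration inequality $\Pr[\|z_i\|>\sqrt d+s]\le e^{-s^2/2}$ gives $\Pr[R_*>R]\le\tau$.

Sums over $B$ run over sets with $1\le|B|\le d$. There are at most $m^d$ of them, so
$$\sum_Be^{-d\ell}\le\tau .\tag{3}$$

### 2.2 Corrals

Adapting Wolfe's term, we call a set $B$ with $1\le|B|\le d$ a *corral* if

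* $f$ has a unique minimizer $x_B$ on $A_B$, and $\langle\nabla f(x_B),x_B\rangle>0$;
* $x_B$ lies in the relative interior of $\operatorname{conv}v_B$.

The first condition depends only on $A_B$. It holds almost surely if $f$ is strongly convex with minimizer $0$. The *margin* of a corral and the *width* of its simplex are
$$w_B=\min_{j\notin B}\frac{\langle\nabla f(x_B),v_j-x_B\rangle}{\|\nabla f(x_B)\|},\qquad \omega_B=\min\Big\{\Big\|\sum_{i\in B}\chi_iv_i\Big\|:\ \sum_{i\in B}\chi_i=0,\ \|\chi\|_1=1\Big\},$$
where an empty minimum is $\infty$.

A corral is *optimal* if $w_B>0$. In that case $x_B$ is the unique minimizer of $f$ on $P$, and $B=\{j:\langle\nabla f(x_B),v_j-x_B\rangle=0\}$. Hence at most one corral is optimal:
$$\sum_B\Pr[B\text{ is optimal}]\le1.\tag{4}$$

Given $v_B$, the margin is a minimum of independent normal variables of variance $\sigma^2$. In particular, it is almost surely nonzero. Its tail $F_B(s)=\Pr[w_B>s\mid v_B]$ depends on $v_B$ only through $A_B$.

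**Lemma 2.2** (Moving a hyperplane). *Let $F(s)=\Pr[\min_jY_j>s]$ for at most $m$ independent normal variables $Y_j$ with variance $\sigma^2$ and arbitrary means. If $F(s)\ge e^{-d\ell}$, then*
$$F(s+\eta)\ge F(s)/2\qquad\text{and}\qquad F(s)-F(s+b)\le\min\{1,b/\eta\}\,F(s)\quad\text{for all }b\ge0 .$$

**Lemma 2.3** (Corrals are wide). *Conditioned on $A_B$ and on $B$ being a corral, the mean of $\omega_B^{-2}$ is at most $8d^2/\sigma^2$. In particular, the mean of $\omega_B^{-1}$ is at most $3d/\sigma$.*

Given $v_B$, a corral is optimal with probability $F_B(0)$, which is a function of $A_B$. So Lemma 2.3 and (4) give
$$\sum_B\mathbb E\big[\mathbf 1_{B\text{ optimal}}\,\omega_B^{-2}\big]\le\frac{8d^2}{\sigma^2},\qquad\sum_B\mathbb E\big[\mathbf 1_{B\text{ optimal}}\,\omega_B^{-1}\big]\le\frac{3d}{\sigma}.\tag{5}$$

## 3 Smoothed geometric strong convexity

With Section 5 in mind, we assume less than strong convexity. Let $\mathcal Q_\alpha$ be the event that, for some $x^*\in P$,
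$$f(x)\ge f(x^*)+\tfrac\alpha2\|x-x^*\|^2\quad\text{and}\quad f(x)\ge f(0)+\tfrac\alpha2\|x\|^2\qquad\text{for all }x\in P.$$
This event always holds if $f$ is $\alpha$-strongly convex with minimizer $0$.

**Theorem 3.1.** *In the smoothed model, let $f$ be convex and differentiable, and let $\alpha>0$. For $0<t\le1$ and $\ell=\log(m/t)$,*
$$\Pr[\mathcal Q_\alpha\text{ and }\mu\le\alpha t]=O\left(t\cdot\frac{d^5\ell^6}{\sigma^4}\,(1+\sigma^2d\ell)^2\right).$$

**Corollary 3.2.** *In the smoothed model, let $f$ be $L$-smooth and $\alpha$-strongly convex with minimizer $0$. Let $0<\varepsilon\le\alpha$ and $\ell=\log(dmL/\varepsilon)$. The expected number of iterations of BCG until $f(x)-f^*\le\varepsilon$ is*
$$O\left(K^2\kappa\,\frac{d^6\ell^8}{\sigma^4}\,(1+\sigma^2d\ell)^3\right).$$
*For AFW with line search, the bound holds with $K=1$ and $d^5$ in place of $d^6$.*

### 3.1 Two deterministic bounds

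In this subsection, assume $\mathcal Q_\alpha$ and $R_*\le R$. In both proofs we fix $S$ and $x\in\operatorname{conv}v_S$ with $h=f(x)-f^*>0$, and we write $g=\operatorname{gap}(S,x)$.

**Lemma 3.3.** *If $0\notin P$, then there is an optimal corral $B$, and*
$$\mu\ge\alpha\min\left\{\frac{\|x_B\|\,w_B}{8(1+R/\omega_B)},\ \frac{\omega_B^2}4\right\}.$$

*Proof.* Let $c=\nabla f(x^*)$. We have $\langle c,x^*\rangle\ge f(x^*)-f(0)\ge\alpha\|x^*\|^2/2>0$, so $\|c\|\ge\alpha\|x^*\|/2$.

Choose an affinely independent $v_B$ with $x^*$ in the relative interior of its convex hull. By convexity, $x^*$ is the unique minimizer of $f$ on $A_B$. As $c\ne0$ is orthogonal to $A_B$, we have $|B|\le d$. Optimality of $x^*$ on $P$ gives $w_B\ge0$, so $B$ is almost surely an optimal corral.

Write $x=\sum_i\lambda_iv_i$ with $\lambda$ supported on $S$, and $x^*=\sum_i\lambda_i^*v_i$ with $\lambda^*$ supported on $B$. Put $\Delta=\|\lambda-\lambda^*\|_1\le2$ and $\theta=\sum_{j\notin B}\lambda_j$. The positive and negative parts of $\lambda-\lambda^*$ each have mass $\Delta/2$, and the positive part is supported on $S$. Hence
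$$h\le\langle\nabla f(x),x-x^*\rangle\le g\Delta/2.\tag{6}$$

The probability vector $\lambda|_B+\theta\lambda^*$ is supported on $B$ and has $\ell_1$-distance $2\theta$ from $\lambda$. It represents a point within $2R\theta$ of $x$. The definition of $\omega_B$ therefore gives
$$\Delta\le2\theta(1+R/\omega_B)+\|x-x^*\|/\omega_B .$$
One of these two terms is at least $\Delta/2$. If it is the first, then, using $\Delta\le2$,
$$h\ge\langle c,x-x^*\rangle\ge\|c\|\,w_B\,\theta\ge\frac{\|c\|\,w_B}{8(1+R/\omega_B)}\,\Delta^2 .$$
If it is the second, then $h\ge\alpha\|x-x^*\|^2/2\ge\alpha\omega_B^2\Delta^2/8$.

Let $\gamma$ be the smaller of the two coefficients of $\Delta^2$. Then $h\ge\gamma\Delta^2$, and (6) yields $g^2/(2h)\ge2\gamma$. ∎

If $0\in P$, then almost surely $0$ is an interior point. Let $\rho$ be its distance to the boundary, attained at $p=\rho n$ with $\|n\|=1$. The ball of radius $\rho$ about $0$ lies in $P$, so $P$ has only one supporting hyperplane at $p$. Thus $p$ lies in the relative interior of a facet $\operatorname{conv}v_B$, with $|B|=d$.

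Define $\omega_B$ as before, and let $\lambda_{\min}$ be the least barycentric coordinate of $p$ in this facet. Let $w>0$ be the least distance from $A_B$ to a point $v_j$ with $j\notin B$.

**Lemma 3.4.** *If $0\in P$, then $\mu\ge\alpha M^2/256$, where $M=\max\{\rho,\ w\,\omega_B\lambda_{\min}/R\}$.*

*Proof.* Put $r=\omega_B\lambda_{\min}\le R$ and $\zeta=wr/R\le2r$. Every point of $A_B$ within distance $r$ of $p$ lies in the facet.

Here $x^*=0$, so $c=\nabla f(x)$ satisfies $\langle c,x\rangle\ge h>0$. It suffices to prove
$$\langle c,x\rangle\le8g\|x\|/M.\tag{7}$$
Indeed, $\|x\|\le\sqrt{2h/\alpha}$ then gives $h\le128g^2/(\alpha M^2)$.

Since $\langle c,x\rangle>0$ and $0\in P$, we have $g\ge-\langle c,v\rangle$ for all $v\in P$, and $g\ge\langle c,v_i\rangle$ for all $i\in S$. In particular $g\ge\rho\|c\|$, which proves (7) if $\rho\ge\zeta/4$. So assume $\rho<\zeta/4$, whence $M=\zeta$.

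Write $c=c'+\gamma n$ with $c'\perp n$. Moving from $p$ by distance $r$ against $c'$ gives
$$g\ge r\|c'\|-\gamma\rho .\tag{8}$$
If $\gamma<0$ and $S\subseteq B$, then
$$\langle c,x\rangle=\langle c',x\rangle+\gamma\rho\le g\|x\|/r\le2g\|x\|/\zeta,$$
and (7) holds.

In the remaining cases we use that $\langle n,v_j\rangle\le\rho-w$ for $j\notin B$. If $\gamma\ge0$, apply $g\ge-\langle c,v_j\rangle$ to any $j\notin B$. If $\gamma<0$, apply $g\ge\langle c,v_j\rangle$ to some $j\in S\setminus B$. Either way,
$$g\ge|\gamma|(w-\rho)-R\|c'\|.\tag{9}$$
Adding $R$ times (8) to $r$ times (9) gives
$$2Rg\ge|\gamma|(wr-2R\rho)\ge|\gamma|wr/2,$$
so $|\gamma|\le4g/\zeta$. Now (8) gives $\|c'\|\le2g/r\le4g/\zeta$. Hence $\|c\|\le8g/\zeta$, which proves (7). ∎

### 3.2 Translating a simplex

We next bound the probability that the origin is close to the boundary of $P$. The objective plays no role here. Call $B$ *nearest* if it is an optimal corral for $\|x\|^2/2$. Then (4) and (5) apply to nearest sets.

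Fix $B$ with $|B|=k$, and let $\psi$ be the joint density of $v_B$. Let $u=(u_i)_{i\in B}$ be the *shape* of $v_B$, that is, the points minus their centroid. Almost every configuration has a unique representation
$$v_i=u_i-\sum_{j\in B}\lambda_ju_j+y\nu\qquad(i\in B),$$
where $\sum_j\lambda_j=1$, the unit vector $\nu$ is orthogonal to all $u_j$, and $y>0$. Here $y\nu$ is the point of $A_B$ closest to the origin, and $\lambda$ lists its barycentric coordinates. The width $\omega_B$ depends only on $u$.

For fixed $u$, the pair $(\lambda,y\nu)$ is an invertible affine function of the centroid. Lebesgue measure therefore takes the form
$$J(u)\,y^{d-k}\,du\,d\lambda\,d\nu\,dy$$
for some function $J$. If $k=d$, then $\nu$ has two possible values, and we may equally well represent every configuration with $y<0$.

Put $G(\nu,y)=\Pr[\langle\nu,v_j\rangle>y\text{ for all }j\notin B]$. The probability that $B$ is nearest is the integral of $\psi G$ over the region $\lambda>0$, $y>0$.

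Call $(u,\lambda,\nu,y)$ *typical* if
$$\Big\|\sum_{i\in B}(v_i-\bar v_i)\Big\|\le3\sigma d\sqrt\ell\qquad\text{and}\qquad G(\nu,y)\ge e^{-d\ell}.$$
By Gaussian concentration, the first condition fails with probability at most $e^{-d\ell}$. By (3), atypical points thus contribute at most $2\tau$ to $\sum_B\int\psi G$, under either sign convention for $y$.

Translating a typical configuration by a vector of length at most $2\eta$ lowers $\log\psi$ by at most
$$6d\sqrt\ell\,\eta/\sigma+2d\eta^2/\sigma^2<\log2 .$$
Together with Lemma 2.2, this shows that at a typical point
$$(\psi G)(u,\lambda,\nu,y)\le4\,(\psi G)(u,\lambda',\nu,y')\quad\text{if }\ y\le y'\le y+\eta\ \text{ and }\ \Big\|\sum_j(\lambda'_j-\lambda_j)u_j\Big\|\le\eta .\tag{10}$$

**Lemma 3.5.** *For all $s>0$, we have $\Pr[0<\operatorname{dist}(0,P)\le s]\le8s/\eta+2\tau$.*

*Proof.* We may assume $s\le\eta/2$. The event says that some $B$ is nearest and has $y\le s$. Fix $B,u,\nu$ and $\lambda>0$, and let $H(y)=\psi G\,y^{d-k}$. For typical $y\le s$, averaging (10) over $y'\in[\eta/2,\eta]$ gives $H(y)\le(8/\eta)\int_0^\infty H$. So typical points with $y\le s$ contribute at most $(8s/\eta)\Pr[B\text{ is nearest}]$. Sum over $B$ and use (4). ∎

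**Lemma 3.6.** *For all $s>0$, with $M$ as in Lemma 3.4,*
$$\Pr[R_*\le R,\ 0\in P,\ M\le s]\le2\tau+32\,d\,\Gamma^2s\,(\tau+\Gamma^2s).$$

*Proof.* We may assume $s\le\eta/2$, since otherwise the bound exceeds $1$. Represent the facet $B$ of Lemma 3.4 with $\nu=-n$ and $y=-\rho$. On the event in question, we have $\lambda>0$ and $-s\le y<0$, the shape $u$ has diameter at most $2R$, and
$$y<\min_{j\notin B}\langle\nu,v_j\rangle\le y+\frac{Rs}{\omega_B\lambda_{\min}} .$$
Given a typical $v_B$, Lemma 2.2 bounds the probability of this last condition by
$$G(\nu,y)\min\Big\{1,\frac{\Gamma s}{\omega_B\lambda_{\min}}\Big\}.$$

Fix $B$ and the index $i\in B$ attaining $\lambda_{\min}\le1/2$. Write $\lambda=ae_i+(1-a)\pi$, where $\pi$ is a probability vector on $B\setminus\{i\}$. Then $d\lambda=(1-a)^{d-2}\,da\,d\pi$. Fix $u,\nu,\pi$, and put
$$H(a,y)=\psi G\,(1-a)^{d-2},\qquad I=\int_0^1\!\int_0^\infty H(a,y)\,dy\,da .$$
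Integrating $I$ against $J(u)\,du\,d\pi\,d\nu$ gives the probability that $B$ is nearest.

Let $(a,y)$ be typical with $a\le1/2$ and $-s\le y<0$. Take any $a'\in[a,a+1/(2\Gamma)]$ and $y'\in[0,\eta/2]$. The change in $a$ translates the simplex by at most $2R/(2\Gamma)=\eta$, so (10) applies. It multiplies $(1-a)^{d-2}$ by at least $(1-1/\Gamma)^d\ge1/2$. Thus $H(a,y)\le8H(a',y')$, and averaging over $(a',y')$ gives
$$H(a,y)\le\frac{32\Gamma}\eta\,I\le32\Gamma^2I .$$

For every $b\ge0$ we have $\int_0^1\min\{1,b/a\}\,da\le\tau+b\log(1/\tau)\le\tau+b\ell$. Hence the integral of $H\min\{1,\Gamma s/(\omega_Ba)\}$ over these typical $(a,y)$ is at most
$$32\Gamma^2I\cdot s\,(\tau+\Gamma s\ell/\omega_B).$$
Integrate over $u,\pi,\nu$, and sum over $B$ and the $d$ choices of $i$. By (4) and (5), the total is at most $32d\Gamma^2s(\tau+3\Gamma s\ell d/\sigma)$, and $3\ell d/\sigma\le\Gamma$. Atypical points add at most $2\tau$. ∎

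### 3.3 Proof of the rates

*Proof of Theorem 3.1.* Take $\tau=t$ in (2). The claimed bound is then $O(d\Gamma^4t)$. The event $R_*>R$ has probability at most $t$, so we assume $R_*\le R$, $\mathcal Q_\alpha$ and $\mu\le\alpha t$.

If $0\in P$, then $M\le16\sqrt t$ by Lemma 3.4. By Lemma 3.6, this has probability $O(d\Gamma^4t)$.

If $0\notin P$, then by Lemma 3.3 the optimal corral $B$ satisfies
$$\omega_B^2\le4t\qquad\text{or}\qquad w_B\le b_B:=\frac{8t(1+R/\omega_B)}{\|x_B\|}.$$
By (5) and Markov's inequality, the first alternative has probability at most $32d^2t/\sigma^2\le\Gamma^2t$.

Since $b_B$ depends only on $v_B$, Lemma 2.2 and (3) bound the probability of the second alternative by
$$t+\sum_B\mathbb E\big[\mathbf 1_{B\text{ corral}}\,F_B(0)\min\{1,b_B/\eta\}\big].$$
Condition on $A_B$, which fixes $F_B(0)$ and $x_B$. The minimum is a concave, nondecreasing function of $1/\omega_B$. By Jensen's inequality and Lemma 2.3, we may replace $1+R/\omega_B$ by $1+3dR/\sigma\le\Gamma$. The sum is therefore at most
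$$\sum_B\mathbb E\Big[\mathbf 1_{B\text{ optimal}}\min\Big\{1,\frac{8\Gamma^2t}{\|x_B\|}\Big\}\Big].$$

If $B$ is optimal, then $\langle\nabla f(x_B),v\rangle\ge\langle\nabla f(x_B),x_B\rangle>0$ for all $v\in P$. So $0<\operatorname{dist}(0,P)\le\|x_B\|$. As at most one $B$ is optimal, Lemma 3.5 bounds the last sum by
$$\int_0^1\Pr\Big[0<\operatorname{dist}(0,P)\le\frac{8\Gamma^2t}a\Big]\,da\le t+\int_t^1\Big(\frac{64\Gamma^3t}a+2t\Big)\,da\le3t+64\Gamma^3\ell t .$$
This is $O(\Gamma^4t)$, which completes the proof. ∎

*Proof of Corollary 3.2.* Let $X=\alpha/\max\{\mu,\varepsilon\}$. For $1\le y\le\alpha/\varepsilon$ we have $\log(my)\le\ell$, so Theorem 3.1 gives
$$\mathbb EX\le1+\int_1^{\alpha/\varepsilon}\Pr[\mu\le\alpha/y]\,dy=O\big(d^5\ell^7\sigma^{-4}(1+\sigma^2d\ell)^2\big).$$
We have $D\le2R_*$ and $G_0\le2LR_*^2$. By Fact 2.1, BCG takes $O(K^2d\kappa\,Z(1+X))$ iterations, where
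$$Z=(1+R_*^2)\big(1+\log_+(LR_*^2/\varepsilon)\big).$$
Gaussian concentration provides a number $\bar Z=O(\ell(1+\sigma^2d\ell))$ with $\Pr[Z>\bar Z]\le(\varepsilon/\alpha)^2$ and $\mathbb EZ^2\le\bar Z^2$. On the event $Z>\bar Z$, use $1+X\le2\alpha/\varepsilon$ and the Cauchy–Schwarz inequality. This gives
$$\mathbb E[Z(1+X)]\le\bar Z(1+\mathbb EX)+2\bar Z,$$
and the bound follows. For AFW, omit the factor $K^2d$. ∎

## 4 Wolfe's algorithm

In this section $f$ is $L$-smooth and $\alpha$-strongly convex, with minimum $f(0)=0$. Wolfe's original method is the case $f(x)=\|x\|^2/2$ and $K=1$ of the following algorithm.

**Algorithm 1** (Wolfe's algorithm with insertion accuracy $K\ge1$).

1. Choose any index $i$. Set $B\leftarrow\{i\}$ and $x\leftarrow v_i$.
2. Let $g=\max_j\langle\nabla f(x),x-v_j\rangle$. If $g\le0$, return $x$.
3. *(Major cycle.)* Add to $B$ any index $j$ with $\langle\nabla f(x),x-v_j\rangle\ge g/K$.
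4. Let $y$ minimize $f$ on $A_B$. If $y$ is in the relative interior of $\operatorname{conv}v_B$, set $x\leftarrow y$ and go to step 2.
5. *(Minor cycle.)* Move $x$ to the point of $[x,y]\cap\operatorname{conv}v_B$ closest to $y$. Delete from $B$ the indices at which $x$ has barycentric coordinate zero, and go to step 4.

The points $v_B$ remain affinely independent, and every major cycle starts at a corral with $g=-w_B\|\nabla f(x)\|$. The first move of a major cycle strictly decreases $f$. Indeed, $x$ has positive coordinates on the old points, and $y$ has a positive coordinate on $v_j$ because $\langle\nabla f(x),y-x\rangle<0$. After this move, $f$ is below its minimum on the old affine hull. So $j$ is not deleted during the cycle, and no corral is visited twice.

Take $\tau=1$ in (2), so that $\eta=\sigma/(22d\log^{3/2}m)$. Call a corral *shallow* if $w_B>-\eta$. These are the corrals at which we cannot guarantee progress, and there are very few of them.

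**Lemma 4.1.** *The expected number of shallow corrals is at most $3$.*

*Proof.* Lemma 2.2 with $s=-\eta$ gives $F_B(-\eta)\le2F_B(0)+e^{-d\ell}$. Multiply by the indicator that $B$ is a corral, take expectations, and sum over $B$ using (3) and (4). ∎

**Theorem 4.2.** *In the smoothed model, let $f$ be $L$-smooth and $\alpha$-strongly convex with minimizer $0$. Algorithm 1 returns the exact minimizer of $f$ on $P$ after an expected number*
$$O\Big(K^2\kappa^2\,d^2\log^3m\;\big(\sigma^{-2}+d+\log m\big)\big(d\log m+\log(\kappa/\sigma)\big)\Big)$$
*of major and minor cycles. The same bound holds for the Fully-corrective Frank–Wolfe algorithm, which after each insertion minimizes $f$ exactly over the convex hull of its active set.*

*Proof.* Consider a major cycle that starts at $x$, inserts $v_j$, performs $r$ minor cycles, and ends at $x'$. It consists of $r+1$ moves. A move from $a$ to $a'$ heads toward the minimizer on a line and does not pass it. Hence $f(a)-f(a')\ge\alpha\|a-a'\|^2/2$. By the Cauchy–Schwarz inequality,
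$$f(x)-f(x')\ge\frac{\alpha\|x-x'\|^2}{2(r+1)}.\tag{11}$$
Since $j$ is not deleted, $\langle\nabla f(x'),x'-v_j\rangle\le0$. Using $\|\nabla f(x')\|\le LR_*$, we obtain
$$\frac gK\le\langle\nabla f(x)-\nabla f(x'),x-v_j\rangle+\langle\nabla f(x'),x-x'\rangle\le3LR_*\|x-x'\|.\tag{12}$$

Call the cycle *good* if $r\le1$ and its initial corral is not shallow. In a good cycle, $g^2\ge\eta^2\|\nabla f(x)\|^2\ge2\alpha\eta^2f(x)$. Then (11) and (12) give
$$f(x')\le\Big(1-\frac{\eta^2}{18K^2\kappa^2R_*^2}\Big)f(x).$$

Let $\rho_0=\min_{1\le|B|\le d}\operatorname{dist}(0,\operatorname{conv}v_B)$. Every major cycle starts with $\alpha\rho_0^2/2\le f(x)\le LR_*^2/2$. The number of good cycles therefore satisfies
$$N_{\rm good}\le1+\frac{18K^2\kappa^2R_*^2}{\eta^2}\log\frac{\kappa R_*^2}{\rho_0^2}.\tag{13}$$

Let $N$ be the number of major cycles. Each minor cycle deletes an index, so there are at most $N$ minor cycles, and at most $N/2$ major cycles have $r\ge2$. With $N_{\rm shallow}$ the number of shallow corrals, it follows that
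$$N\le2(N_{\rm good}+N_{\rm shallow}).$$
By Lemma 4.1, it remains to bound the mean of (13).

Suppose $\operatorname{dist}(0,\operatorname{conv}v_B)\le s$. The closest point has some barycentric coordinate at least $1/d$, so some $v_i$ is within $ds$ of the linear span of the other points of $B$. This span has dimension less than $d$, and so
$$\Pr[\rho_0\le s]\le m^dd^2s/\sigma .$$
Hence $\log_+(\sigma/\rho_0)$ has $L^2$-norm $O(d\log m)$. Also $R_*/\sigma\le1/\sigma+\max_i\|z_i\|$. Thus $(R_*/\sigma)^2$ has $L^2$-norm $O(\sigma^{-2}+d+\log m)$, and the logarithm in (13) has $L^2$-norm $O(d\log m+\log(\kappa/\sigma))$. The Cauchy–Schwarz inequality gives the stated bound.

In the Fully-corrective algorithm, every non-optimal iterate is $x_B$ for a corral $B$ contained in the active set. The optimality of $x'$ over the enlarged hull gives (11) with $r=0$, and also $\langle\nabla f(x'),x'-v_j\rangle\le0$. The rest of the proof is unchanged. ∎

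## 5 Noise in the objective

### 5.1 Linear rates without strong convexity

A generic linear perturbation of a convex problem has quadratic growth [7]. We need a quantitative version, which we prove one coordinate at a time, in the manner of the isolation arguments of [1].

**Lemma 5.1.** *Let $X\subset\mathbb R^d$ be compact with diameter at most $D$. Let $f_0$ be continuous, and let $f=f_0+\langle\xi,\cdot\rangle$ with $\xi\sim N(0,\varsigma^2I)$. With probability at least $1-\delta$, a minimizer $x^*$ of $f$ on $X$ satisfies*
$$f(x)\ge f(x^*)+\frac{\delta\varsigma}{2d^2D}\|x-x^*\|^2\qquad\text{for all }x\in X .$$

*Proof.* Put $\Lambda=dD/(\delta\varsigma)$. Fix all coordinates of $\xi$ except $\xi_i$, and let $\varphi(\xi_i)=\min_Xf$. This function is concave, and $x_i^*$ is a supergradient at $\xi_i$. Its right derivative $\varphi'$ is monotone with total variation at most $D$.

By the one-dimensional Hardy–Littlewood inequality, the set of $s$ such that $|\varphi'(s+y)-\varphi'(s)|>\Lambda|y|$ for some $y$ has measure at most $2D/\Lambda$. So $\xi_i$ avoids this set with probability at least $1-\delta/d$. In that case, for all $x\in X$ and $y\in\mathbb R$,
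$$f(x)+yx_i\ge\varphi(\xi_i+y)\ge f(x^*)+yx_i^*-\Lambda y^2/2 .$$
Optimizing over $y$ gives $f(x)-f(x^*)\ge(x_i-x_i^*)^2/(2\Lambda)$. Take a union bound and average over $i$. ∎

**Theorem 5.2.** *In the smoothed model, let $f=f_0+\langle\xi,\cdot\rangle$. Here $f_0$ is any convex $L$-smooth function, and $\xi\sim N(0,\varsigma^2I)$ is independent of the points. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\mu\ge\varsigma/\operatorname{poly}(d,\log m,1/\sigma,1/\delta),$$
*and for every $\varepsilon>0$ both BCG and AFW reach accuracy $\varepsilon$ within*
$$K^2\,(1+L/\varsigma)\,\operatorname{poly}(d,\log m,1/\sigma,1/\delta)\,\big(1+\log_+(G_0/\varepsilon)\big)$$
*iterations.*

*Proof.* Take $R$ from (2) with $\tau=\delta/4$. Let $X$ be the ball of radius $R$ about the origin, and let $\alpha=\delta\varsigma/(8d^2R)$. Apply Lemma 5.1 with failure probability $\delta/4$ to $X$ and, given the points, to $P$. With probability at least $1-3\delta/4$, we have $P\subseteq X$, and $f$ grows at least as $\frac\alpha2\|\cdot\|^2$ around its minimizer on each of the two sets.

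The minimizer $x^\circ$ on $X$ depends only on $\xi$. Condition on $\xi$ and substitute $x=x^\circ+2Rx'$, which leaves $\mu$ unchanged. In the new coordinates, the centers lie in the unit ball and the noise level is $\sigma/(2R)$. The event above implies $\mathcal Q_{\alpha'}$ with $\alpha'=4R^2\alpha\ge\delta\varsigma/(2d^2)$.

Choose $t=1/\operatorname{poly}(d,\log m,1/\sigma,1/\delta)$ so that the bound of Theorem 3.1 is at most $\delta/4$. Then, with probability at least $1-\delta$, we have $\mu>\alpha't$ and $D\le2R$. Fact 2.1 gives the iteration bound. ∎

### 5.2 The points have to be perturbed

Adding a linear term to $\|x-a\|^2/2$ only moves $a$. In the next example, AFW is slow for all $a$ in a box of constant size.

**Proposition 5.3.** *Let $0<b\le1/48$, and let $P$ have vertices $v_1=(-1,0)$, $v_2=(1,0)$ and $v_3=(0,-b)$. Let $f(x)=\|x-a\|^2/2$ with any $a\in[\frac13,\frac23]\times[-1,-\frac12]$. Started at $v_1$, AFW with line search needs at least $1/(192b)$ iterations to reach accuracy $b/13$.*

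*Proof.* The first step moves toward $v_2$ and ends at $(a_1,0)$. From then on, $\|x-a\|\le1$.

We show by induction that $|x_1-a_1|\le4b$. Given this, $x$ is at horizontal distance at least $1/4$ from every vertex. So the line of the next step has slope at most $4b$ in absolute value. The minimizer $y$ on this line then satisfies $|y_1-a_1|\le4b\|y-a\|\le4b$. The next iterate lies in $[x,y]$, which completes the induction.

Each step thus changes $x_2$ by at most $4b\cdot8b=32b^2$. The point $(a_1,-b/3)$ lies in $P$. So as long as $x_2\ge-b/6$,
$$f(x)-f^*\ge\tfrac12\big[(|a_2|-b/6)^2-(|a_2|-b/3)^2\big]>b/13 .$$
Leaving this region takes at least $(b/6)/(32b^2)=1/(192b)$ steps. ∎

The example also shows that the exponent of $t$ in Theorem 3.1 is optimal. At $x=(a_1,0)$ with $S=\{1,2\}$, the gap is at most $b$ and the error exceeds $b/13$, so $\mu\le7b$. The same computation gives $\mu=O(b)$ for every nearby triangle in which $v_3$ lies at distance $b$ from the line $v_1v_2$, on the side of $a$. Now take the degenerate triangle $b=0$ as the centers, translate $a$ to the origin, and rescale by $1/2$. For fixed small $\sigma$, that distance has density bounded below near $0$. Hence $\Pr[\mu\le t]=\Omega(t)$ as $t\to0$.

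## 6 Final remarks

The exponents of $d$, $1/\sigma$ and the logarithms have not been optimized. All bounds count iterations in exact arithmetic.

Three cases remain open. The Pairwise Frank–Wolfe algorithm has swap steps, whose number our bound on $\mu$ does not control. Theorem 4.2 requires an approximately greedy insertion, so it does not cover the minimum-norm rule of [6]. Finally, our proofs use the independence of the generating points. They do not apply when $P$ is given by perturbed inequalities, where exponentially many vertices share the same noise.

## A Two Gaussian estimates

*Proof of Lemma 2.2.* Let $\phi$ and $Q$ be the density and upper tail of the standard normal law. Let $u=-\log Q$, so that $u'=\phi/Q$. For $a\ge0$ we use the standard bounds $\phi(a)\le(1+a)Q(a)$ and $Q(a)\le\frac12e^{-a^2/2}$. There are three ranges.

* If $a\le-\sqrt{2\ell}$, then $u'(a)\le2\phi(a)\le e^{-\ell}\le1/m$.
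* If $-\sqrt{2\ell}\le a\le0$, then $u(a)\ge Q(|a|)$, so $u'(a)\le2(1+|a|)Q(|a|)\le5\sqrt\ell\,u(a)$.
* If $a\ge0$, then $u'(a)\le1+a\le2\log2+a^2\le2u(a)$.

Thus $u'\le5\sqrt\ell\,u+1/m$ everywhere. The function
$$U(s)=-\log F(s)=\sum_ju\big((s-\mathbb EY_j)/\sigma\big)$$
therefore satisfies $\sigma U'\le5\sqrt\ell\,U+1$. Wherever $U\le2d\ell$, this gives $U'\le11d\ell^{3/2}/\sigma=1/(2\eta)$.

Since $U(s)\le d\ell$, the function $U$ stays below $2d\ell$ on $[s,s+\eta]$. Hence
$$F(s+b)\ge e^{-b/(2\eta)}F(s)\ge\Big(1-\frac b{2\eta}\Big)F(s)\qquad\text{for }0\le b\le\eta .$$
Both claims follow, the second being trivial for $b>\eta$. ∎

*Proof of Lemma 2.3.* Assume $B=\{1,\dots,k\}$ with $k\ge2$, since $1/\omega_B=0$ for singletons. By the affine Blaschke–Petkantschin formula [17, Theorem 7.2.7], the conditional density of $v_B$ on $A^k$, given $A_B=A$, is proportional to
$$\operatorname{vol}_{k-1}(\operatorname{conv}v_B)^{d-k+1}\prod_{i\in B}e^{-\|v_i-\tilde v_i\|^2/(2\sigma^2)},$$
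where $\tilde v_i$ is the projection of $\bar v_i$ onto $A$. The point $x_B$ is determined by $A$. Identify $A$ isometrically with $\mathbb R^{k-1}$, placing $x_B$ at the origin.

Let $\lambda>0$ be the barycentric coordinates of the origin. Condition also on which coordinate is largest, say $\lambda_k$. Let $V$ be the square matrix with columns $v_1,\dots,v_{k-1}$. The conditioning says exactly that $v_k=-V\beta$ with $\beta\in(0,1]^{k-1}$, where $\beta_i=\lambda_i/\lambda_k$. We have
$$dv_k=|\det V|\,d\beta,\qquad\operatorname{vol}_{k-1}(\operatorname{conv}v_B)=\frac{|\det V|\,(1+\|\beta\|_1)}{(k-1)!}.$$
Given $\beta$, the matrix $V$ is therefore unconstrained. With $p=d-k+2\ge2$, its density is proportional to
$$|\det V|^{p}\exp\Big(-\frac{\sum_{i<k}\|v_i-\tilde v_i\|^2+\|V\beta+\tilde v_k\|^2}{2\sigma^2}\Big).$$

Fix all columns except $v_i$, and let $T_i$ be the signed distance from $v_i$ to their span. As a function of $v_i$, the exponential is a spherical Gaussian of variance $\sigma^2/(1+\beta_i^2)\ge\sigma^2/2$. The determinant is proportional to $T_i$. So $T_i$ has the law of a normal variable $Y$ of that variance, reweighted by $|Y|^p$. Since $|Y|^{p-2}$ and $Y^2$ are nonnegatively correlated,
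$$\mathbb E\,T_i^{-2}=\frac{\mathbb E|Y|^{p-2}}{\mathbb E|Y|^p}\le\frac1{\mathbb EY^2}\le\frac2{\sigma^2}.$$

Finally, let $\sum_i\chi_i=0$ and $y=\sum_i\chi_iv_i$. The vector $\chi'=\chi-(\chi_k/\lambda_k)\lambda$ has last entry zero, and its other entries form $V^{-1}y$. Its entries sum to $-\chi_k/\lambda_k$, so $\|\chi\|_1\le2\|\chi'\|_1$. Row $i$ of $V^{-1}$ has norm $1/|T_i|$, and hence
$$\|\chi\|_1\le2\|y\|\sum_{i<k}|T_i|^{-1}.$$
It follows that $\omega_B^{-2}\le4d\sum_{i<k}T_i^{-2}$, whose conditional mean is at most $8d^2/\sigma^2$. ∎
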